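# Secrecy from Diffusion—Secure Identification without Randomness and Covert Signaling against a More Distant Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification suits event-triggered molecular communication (MC), but the known secure identification codes for Poisson channels consume randomness that a cell may not have. We show that diffusion can replace it. We study the continuous-time diffusion channel with Poisson reception, peak and average release constraints, and positive background noise at both receivers. Let $D$ be the diffusion coefficient, and let $r_B$ and $r_E$ be the distances through the fluid from the sender to the receiver and to the eavesdropper. With a deterministic encoder, no key and no feedback, the largest number $N$ of identities that can be identified securely in time $T$ satisfies
$$\lim_{T\to\infty}\frac{\log N}{T\log^3T}=\frac{D}{12\pi}\Big(\frac1{r_B^2}-\frac1{r_E^2}\Big)^+ .$$
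Bounded flow, degradation, gains and noise levels do not affect this limit. For $\theta=r_B/r_E<1$ and $0\le\kappa\le1$, we show that $O(T^\kappa)$ random bits suffice to transmit $T^{1-(1-\kappa)\theta-o(1)}$ secret bits. Moreover, $T^{1-\theta/2-o(1)}$ bits, or doubly exponentially many identities in this quantity, can be hidden in a constant positive release. This exceeds the square-root law. These exponents are optimal when the eavesdropper's frequency response is null-free, as in the standard closed-form models.

## I. Introduction

A nanomachine that releases a drug when a certain event occurs only has to decide whether that event was signaled. This is the identification problem of Ahlswede and Dueck [2]. In medical applications the event should also remain confidential.

Labidi, Gholamian, Zhao, Deppe and Boche [1] study this task on the discrete-time Poisson wiretap channel (DTPWC). Their result follows the dichotomy of Ahlswede and Zhang [4]: if the secrecy capacity is positive, randomized identification (RI) can be made secure at no loss of rate. They question whether an in-body sender has the required randomness, and they leave intersymbol interference (ISI) for future work.

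Deterministic identification (DI) needs no randomness. It has been studied for Poisson channels with and without ISI [5], [6], and the memoryless capacity in the scale $n\log n$ was recently shown to be $1/2$ [7], [8]. These codes are not secret. On the DTPWC with positive dark currents and a peak constraint, no deterministic code can be: the Euclidean distance between two codewords controls the performance of both receivers, so vanishing leakage also silences the legitimate one. The same obstacle affects the leakage bound in [1, Sec. III], which lets the amplitude tend to zero. Recent work on secure DI [9] draws the missing randomness from private feedback.

We show that the ISI created by diffusion removes this obstacle. Over a distance $r$, an oscillation of angular frequency $\omega$ is attenuated by about $\exp(-r\sqrt{\omega/2D})$. At frequencies of order $\log^2T$, a more distant eavesdropper therefore loses a power of $T$ relative to the receiver. No fixed advantage in gain or noise compensates for this loss.

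For the continuous-time model with positive background noise, we obtain the following results.

1. We determine the secure DI capacity, with a strong converse (Theorem 6). It is positive exactly when the eavesdropper is farther away than the receiver. It is a difference of two terms, like Wyner's formula [10], and it is continuous in the distances.
2. Against a more distant eavesdropper with a null-free response, we determine the exponent of secret transmission for every polynomial budget of randomness up to linear (Theorem 7).
3. Under the same assumptions, we determine the exponents of covert transmission and covert RI (Theorem 8).
4. Every RI rate below the Shannon capacity is achieved by one family of codes that is secret against all more distant eavesdroppers (Corollary 9).

Limited encoder randomness was studied for memoryless channels in [11]. The square-root law is due to [12]; see also [13], and [14] for identification. It is known to fail on the continuous-time Poisson channel without ISI and without a peak constraint [15]. Using the subchannels on which the eavesdropper is weaker is classical [16], and distance-dependent attenuation has been proposed for terahertz security [17]. Secure distances in MC were considered in [18].

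The proofs use several existing ideas. The orthogonal layers in Section IV-A adapt the construction of Colomer, Deppe, Boche and Winter [7], [8]. The single-receiver counting estimates follow Kolmogorov and Tikhomirov [19] and serve only as tools. We also use channel resolvability [20] and the coloring construction of [3], [4]. Proposition 2 is a resolvent form of Varadhan's formula [21], proved with Agmon's weights [22].

*Outline:* Section II gives the model and the results. Section III constructs signals that are hidden from a more distant observer. Section IV proves Theorem 6, and Section V proves the results on transmission and randomized codes. Section VI proves Proposition 2. Section VII concludes.

**Table I: Summary of notations**

| Symbol | Description |
|---|---|
| $T$, $L=\log T$ | Duration and its logarithm; all logarithms are natural |
| $h_B,h_E$; $\lambda_B,\lambda_E$ | Impulse responses and background rates of Bob and Eve |
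| $W_x,V_x$ | Output laws of Bob and Eve for the release rate $x$ |
| $\hat f(\omega)$ | $\int f(t)e^{-i\omega t}dt$ |
| $\nu(\omega)$ | $\sqrt{\lvert\omega\rvert/2}$ |
| $\lVert f\rVert$, $\mathrm{TV}$ | $L^2$ norm; total variation distance, with values in $[0,1]$ |
| $c,C$ | Positive constants that do not depend on $T$ |

## II. System Models and Main Results

### A. The Diffusion Channel

Alice chooses a measurable release rate $x$ that vanishes outside $[0,T]$. It is *admissible* if
$$0\le x(t)\le P_{\max},\qquad \frac1T\int_0^Tx(t)\,dt\le P_{\rm avg}.$$
Bob observes on $[0,T]$ a Poisson process of intensity $\lambda_B+h_B*x$. Eve observes on all of $[0,\infty)$ a Poisson process of intensity $\lambda_E+h_E*x$. Throughout, $\lambda_B,\lambda_E>0$. We fix $0<P_0<\min(P_{\max},P_{\rm avg})$ and call $x_0=P_0\mathbf 1_{[0,T]}$ the *baseline release*.

**Definition 1.** A nonnegative $h\in L^1(0,\infty)$ is *diffusive with depth* $d\in(0,\infty)$ if the function $G(z)=\int_0^\infty h(t)e^{-z^2t}dt$ has two properties:

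1. It extends analytically from the real axis to a half-plane $\operatorname{Re}z>z_0\ge1$, on which $|G(z)|\le A_0|z|^{q_0}$ for some constants $A_0,q_0$.
2. $z^{-1}\log G(z)\to-d$ as $z\to\infty$ along the real axis.

It is *null-free* if, in addition, $\inf_\omega e^{a\nu(\omega)}|\hat h(\omega)|>0$ for every $a>d$.

The usual closed-form responses are those of an absorbing sphere in free space and of an absorbing point on a line with drift, with or without degradation. Their Laplace transforms have the form $\gamma\exp(-r\sqrt{(s+k)/D})$ with $\gamma>0$ and $k\ge0$. They are diffusive and null-free, with $d=r/\sqrt D$.

Definition 1 also covers general media. Let $\Omega\subset\mathbb R^n$ be open and connected, with either no-flux or absorbing walls. Let the flow $\mathbf v$ be bounded and $C^1$ with bounded divergence. Let the release density $g$ and the absorption rates $\mu_B,\mu_E$ be nonnegative, nonzero, continuous and compactly supported in $\Omega$. Let $\mu\ge\mu_B+\mu_E$ be the total removal rate, including degradation, and assume that it is bounded. The density of a molecule released at time zero solves
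$$\partial_tu=\operatorname{div}(D\nabla u-u\mathbf v)-\mu u,\qquad u(0,\cdot)=g .$$
The time at which Bob absorbs it has the sub-probability density $h_B(t)=\int\mu_Bu(t,\cdot)$. Let $r_B$ be the infimum of the lengths of paths in $\Omega$ from $\{g>0\}$ to $\{\mu_B>0\}$. Define $h_E$ and $r_E$ in the same way.

**Proposition 2.** *If $r_B,r_E>0$, then $h_B$ and $h_E$ are diffusive with depths $r_B/\sqrt D$ and $r_E/\sqrt D$.*

From now on, $h_B$ and $h_E$ are arbitrary diffusive responses with depths $d_B$ and $d_E$, and $\theta=d_B/d_E$.

### B. Secure Identification

For a distribution $Q$ on admissible inputs, write $QW=\int W_x\,dQ(x)$ and $QV=\int V_x\,dQ(x)$.

**Definition 3.** A $(T,N,\lambda_1,\lambda_2)$ *RI code* consists of distributions $Q_i$ on admissible inputs and events $\mathcal D_i$, $1\le i\le N$, such that
$$Q_iW(\mathcal D_i^c)\le\lambda_1,\qquad Q_jW(\mathcal D_i)\le\lambda_2\quad(j\ne i).$$
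It is a *DI code* if every $Q_i$ is concentrated on one input $x_i$.

**Definition 4.** A $(T,M,K,\lambda)$ *transmission code* consists of $M$ distributions $Q_i$, each uniform on a list of $K$ admissible inputs, and disjoint events $\mathcal D_i$ with $Q_iW(\mathcal D_i^c)\le\lambda$. Alice's choice from the list is not shared with Bob.

**Definition 5.** A code of either kind is *$\delta$-secret* if $\mathrm{TV}(Q_iV,Q_jV)\le\delta$ for all $i,j$. It is *$\delta$-covert* if $\mathrm{TV}(Q_iV,V_{x_0})\le\delta$ for all $i$.

Secrecy means that every test of Eve between two identities has total error at least $1-\delta$, as in [1], [4]. A $\delta$-covert code is $2\delta$-secret, and it also hides whether an event was signaled.

**Theorem 6.** *Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$, and fix $0<\delta<1$. The largest size $N(T)$ of a $\delta$-secret $(T,N,\lambda_1,\lambda_2)$ DI code satisfies*
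$$\lim_{T\to\infty}\frac{\log N(T)}{T\log^3T}=C_{\rm SDI}:=\frac1{12\pi}\Big(\frac1{d_B^2}-\frac1{d_E^2}\Big)^+. \tag{1}$$
*Every positive rate below $C_{\rm SDI}$ is achieved by codes for which both errors and $\max_iD_{\rm KL}(V_{x_i}\|V_{x_0})$ tend to zero polynomially in $T$. These codes depend on Eve only through a strict lower bound on $d_E$.*

The divergence bound implies strong secrecy: for every distribution of the identity, its mutual information with Eve's observation tends to zero. An eavesdropper at twice the receiver's distance costs one quarter of the rate, however large her fixed gain is. The codes modulate the baseline with vanishing amplitude, on carriers of frequency $O(\log^2T)$.

### C. Randomness and Covertness

**Theorem 7.** *Let $\theta<1$, let $h_E$ be null-free, and fix $\kappa\in[0,1]$ and $\lambda,\delta>0$ with $\lambda+\delta<1$. The largest size of a $\delta$-secret $(T,M,K,\lambda)$ transmission code with $\log K\le T^\kappa$ satisfies*
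$$\log M=T^{\,1-(1-\kappa)\theta+o(1)} .$$
*For $\kappa=0$ this exponent is attained with $K=1$.*

**Theorem 8.** *Let $\theta<1$, let $h_E$ be null-free, and fix positive parameters with $\lambda+\delta<1$ and $\lambda_1+\lambda_2+\delta<1$. With unrestricted local randomness, the largest sizes of $\delta$-covert transmission codes and $\delta$-covert RI codes satisfy*
$$\log M=T^{\,1-\theta/2+o(1)},\qquad \log\log N=T^{\,1-\theta/2+o(1)} .$$

The lower bounds in Theorems 7 and 8 hold without the null-free assumption.

Let $C_B$ be the Shannon capacity of Bob's link. That is, $C_B$ is the supremum of the rates $T^{-1}\log M$ achievable for all large $T$ with $K=1$ and vanishing error.

**Corollary 9.** *For every $0<R<C_B$ there is one family of RI codes with $\log\log N\ge RT$ and vanishing errors that is $o(1)$-secret against each eavesdropper with $d_E>d_B$ and $\lambda_E>0$.*

## III. Strong Secrecy from Attenuation

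### A. Poisson Estimates

Let $\Lambda$ bound all intensities produced by admissible inputs. The following standard facts follow from the exponential formula for Poisson processes [23]. They hold for Bob as well, with $W,h_B,\lambda_B$ and integrals over $[0,T]$.

For admissible $x,x'$ and $\varphi=h_E*(x'-x)$,
$$1-e^{-\|\varphi\|^2/(8\Lambda)}\le\mathrm{TV}(V_x,V_{x'})\le\frac{\|\varphi\|}{2\sqrt{\lambda_E}},\qquad D_{\rm KL}(V_{x'}\|V_x)\le\frac{\|\varphi\|^2}{\lambda_E}. \tag{2}$$
The bounds on TV use the fact that intensities $a,a'$ have Hellinger affinity $\exp(-\frac12\|\sqrt a-\sqrt{a'}\|^2)$. If also $\tilde\varphi=h_E*(x''-x)$, then
$$\int\frac{dV_{x'}}{dV_x}\frac{dV_{x''}}{dV_x}\,dV_x=\exp\int\frac{\varphi\tilde\varphi}{\lambda_E+h_E*x}. \tag{3}$$

Suppose that $\|h_E*(x-x_0)\|^2\le R$ for $Q$-almost every $x$, and draw $X_1,\dots,X_K$ independently from $Q$. By (3), each likelihood ratio with respect to $V_{x_0}$ has second moment at most $e^{R/\lambda_E}$. Hence
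$$\mathbb E\,\mathrm{TV}\Big(\frac1K\sum_kV_{X_k},\,QV\Big)\le\big(e^{R/\lambda_E}/K\big)^{1/2}. \tag{4}$$

Finally, if $Y$ has intensity $a\le\Lambda$, then $\int\psi\,dY$ has mean $\int\psi a$ and variance at most $\Lambda\|\psi\|^2$. If $|\psi|\le1$, Bernstein's inequality gives
$$\Pr\Big\{\Big|\int\psi\,dY-\int\psi a\Big|\ge s\Big\}\le2\exp\Big(-\frac{s^2}{2\Lambda\|\psi\|^2+s}\Big). \tag{5}$$

### B. The Frequency Response

For $a>0$ define
$$\|f\|_{(a)}^2=\frac1{2\pi}\int e^{-2a\nu(\omega)}|\hat f(\omega)|^2d\omega .$$

**Lemma 10.** *Let $h$ be diffusive with depth $d$.*

(a) *For $0<a<d$ we have $|\hat h(\omega)|\le Ce^{-a\nu(\omega)}$, and hence $\|h*f\|\le C\|f\|_{(a)}$.*

(b) *$\nu(\omega)^{-1}\log|\hat h(\omega)|\to-d$ as $\omega\to\infty$ outside a set $F$ with $\int_Fd\omega/\omega<\infty$.*

(c) *For some $\omega_*$, each derivative of $\hat h$ exists and is bounded on $[\omega_*,\infty)$.*

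*Proof.* We use the Ahlfors–Heins theorem [24]. It states that if $U\not\equiv-\infty$ is subharmonic and nonpositive on $\operatorname{Re}z>0$, and $\alpha=\sup U(z)/\operatorname{Re}z$, then $U(\varrho e^{i\phi})/\varrho\to\alpha\cos\phi$ as $\varrho\to\infty$ outside a set of finite logarithmic measure. The convergence is uniform for $|\phi|\le\pi/3$.

Apply it to $U(z)=\log|G(z+z_0)|-\log(A_0|z+z_0|^{q_0})$. The limit along the real axis shows that $\alpha=-d$. Thus
$$|G(z)|\le A_0|z|^{q_0}e^{-d(\operatorname{Re}z-z_0)} .$$
For large $\omega$, the identity theorem and continuity give $\hat h(\omega)=G(\sqrt{i\omega})$, and $\operatorname{Re}\sqrt{i\omega}=\nu(\omega)$. Since $|\hat h|$ is even and bounded, (a) follows.

The limit along the curve $\sqrt{i\omega}-z_0$, whose argument tends to $\pi/4$, gives (b). The displayed bound also shows that $G(\sqrt{i\zeta})$ is uniformly bounded on the discs $|\zeta-\omega|\le1$ for large $\omega$. Cauchy's estimates give (c). ∎

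**Lemma 11.** *Fix $w_0\in C_c^\infty(\mathbb R)$. Put $w(t)=w_0(t/T)$ and $\omega_k=2\pi k/T'$, where $T/2\le T'\le2T$. Then*
$$\Big\|w\sum_kc_ke^{i\omega_kt}\Big\|_{(a)}^2\le CT\sum_k|c_k|^2\big(e^{-2a\nu(\omega_k)}+T^{-10}\big). \tag{6}$$
*If $h$ is diffusive, $|\omega|\ge\omega_*$ and $w=1$ near $t$, then*
$$\big|\big(h*(we^{i\omega\cdot})\big)(t)-\hat h(\omega)e^{i\omega t}\big|\le CT^{-10}. \tag{7}$$

*Proof.* We have $\hat w(\xi)=T\hat w_0(T\xi)$, so $\sum_k|\hat w(\omega-\omega_k)|\le CT$. By Cauchy–Schwarz, the squared modulus of the Fourier transform in (6) is at most $CT\sum_k|c_k|^2|\hat w(\omega-\omega_k)|$. On $|\omega-\omega_k|\le1$ the weight is at most $Ce^{-2a\nu(\omega_k)}$. Moreover, $\int|\hat w|\le C$ and $\int_{|\xi|>1}|\hat w|\le CT^{-10}$. This proves (6).

The convolution in (7) equals
$$\frac{e^{i\omega t}}{2\pi}\int\hat h(\omega+\xi)\hat w(\xi)e^{i\xi t}d\xi .$$
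Expand $\hat h(\omega+\xi)$ to degree nine in $\xi$. By Lemma 10(c) and the boundedness of $\hat h$, the remainder is at most $C|\xi|^{10}$ for all real $\xi$, after increasing $\omega_*$ by one. The terms of degrees one to nine give derivatives of $w$ at $t$, which vanish. Finally, $\int|\xi|^{10}|\hat w|=CT^{-10}$. ∎

### C. Hidden Signal Spaces

Fix $b>d_B$, $\kappa\in[0,1)$ and $\epsilon\in(0,1/4)$. Let $J=[\epsilon T,(1-\epsilon)T]$. For $y>0$ put
$$\nu_-(y)=\frac{y+2\epsilon-\kappa/2}{b-d_B},\qquad \nu_+(y)=\frac{1/2-y-2\epsilon}{d_B}.$$
We want to deliver a signal of norm $T^y$ to Bob. Secrecy will require $\nu(\omega)\ge\nu_-L$, and the peak constraint will require $\nu(\omega)\le\nu_+L$.

**Lemma 12.** *Suppose that $0<\nu_-<\nu_+$. For large $T$ there is a real subspace $E(y)\subset L^2(J)$ of dimension*
$$m(y)=(1+o(1))\tfrac2\pi(1-2\epsilon)(\nu_+^2-\nu_-^2)\,TL^2$$
*and a linear map $p\mapsto f_p$ from $E(y)$ to real functions supported in $[0,T]$, with the following properties.*

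(a) *If $\|p\|\le T^y$, then $\sup_J|h_B*f_p-p|\le CT^{-5}$.*

(b) *If $\|p\|\le T^y$, then $\|f_p\|_{(b)}^2\le CT^{\kappa-2\epsilon}$.*

(c) *Call $p$ flat if $\sup|f_p|\le T^{-\epsilon/2}$. In every subspace of $E(y)$ of dimension at least $m(y)/2$, the flat points occupy at least half of the sphere of radius $T^y$.*

*Proof.* Take $w_0\in C_c^\infty(0,1)$ with $0\le w_0\le1$ and $w_0=1$ near $[\epsilon,1-\epsilon]$. Put $T'=|J|$. Let $\mathcal K$ consist of the positive integers $k$ with
$$\nu_-L\le\nu(\omega_k)\le\nu_+L,\qquad|\hat h_B(\omega_k)|\ge T^{-\epsilon}e^{-d_B\nu(\omega_k)}. \tag{8}$$

The first condition defines the frequency interval $[2\nu_-^2L^2,2\nu_+^2L^2]$. By Lemma 10(b), all but an $o(1)$ fraction of this interval satisfies $|\hat h_B(\omega)|\ge T^{-\epsilon/2}e^{-d_B\nu(\omega)}\ge T^{-1/2}$. By Lemma 10(c), moving to a neighboring $\omega_k$ changes $\hat h_B$ by $O(1/T)$. Hence $|\mathcal K|=(1+o(1))T'(\nu_+^2-\nu_-^2)L^2/\pi$.

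Let $E(y)$ consist of the real functions $p=\sum_{|k|\in\mathcal K}c_ke^{i\omega_kt}$ on $J$. Its dimension is $m=2|\mathcal K|$, and $\|p\|^2=T'\sum|c_k|^2$. Define
$$p^\sharp(t)=\sum_{|k|\in\mathcal K}\frac{c_k}{\hat h_B(\omega_k)}e^{i\omega_kt},\qquad f_p=wp^\sharp .$$
For $\|p\|\le T^y$, condition (8) gives
$$\sum\Big|\frac{c_k}{\hat h_B(\omega_k)}\Big|^2\le\frac{T^{2y+2\epsilon+2d_B\nu_+}}{T'}\le2T^{-2\epsilon}. \tag{9}$$
Part (a) follows from (7), (9) and Cauchy–Schwarz. From (6), (8) and (9),
$$\|f_p\|_{(b)}^2\le C\big(T^{2y+2\epsilon-2(b-d_B)\nu_-}+T^{-9}\big)\le CT^{\kappa-2\epsilon},$$
which is (b).

For (c), fix $t$. By (9), the linear functional $p\mapsto p^\sharp(t)$ is at most $\sqrt{2m}\,T^{-\epsilon}$ on the sphere. A uniform unit vector $e$ in dimension $m'$ satisfies $\Pr\{|e_1|>s\}\le2e^{-m's^2/2}$. With $m'\ge m/2$ we obtain
$$\Pr\{|p^\sharp(t)|>\tfrac12T^{-\epsilon/2}\}\le2e^{-T^\epsilon/32}.$$
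By (9), the derivative of $p^\sharp$ is at most $T$ in absolute value. A union bound over a grid of spacing $T^{-2}$ in $[0,T]$ proves (c). ∎

If $p$ is flat and $T$ is large, then $x_0+f_p$ is admissible. If $b<d_E$, Lemmas 10(a) and 12(b) give
$$\|h_E*f_p\|^2\le CT^{\kappa-2\epsilon}\qquad(\|p\|\le T^y). \tag{10}$$
For $\kappa=0$, this and (2) show that each such input is, on its own, asymptotically indistinguishable from the baseline.

## IV. Proof of Theorem 6

### A. Direct Part

Assume $d_B<d_E$, since otherwise there is nothing to prove. Fix $b\in(d_B,d_E)$, take $\kappa=0$, and let $\epsilon$ be small. Put $y_l=l\epsilon$ and $\rho_l=T^{l\epsilon}$. Let $l_*$ be the largest $l$ with $\nu_-(y_l)<\nu_+(y_l)$. It does not depend on $T$.

*Codewords.* An identity is a sequence $(p_{l_*},\dots,p_3)$, chosen from the top layer down. Given $p_{l_*},\dots,p_{l+1}$, consider the sphere of radius $\rho_l$ in
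$$E(y_l)\cap\{p_{l_*},\dots,p_{l+1}\}^\perp .$$
The choices for $p_l$ form a maximal set of flat points on this sphere with mutual distances at least $8\rho_{l-1}$. The input is $x_0+\sum_lf_{p_l}$, which is admissible for large $T$.

*Rate.* On the unit sphere in dimension $m'$, a cap of chordal radius $s\le1$ has measure at most $s^{m'-1}$. By maximality, caps of relative radius $8T^{-\epsilon}$ cover the flat points. Lemma 12(c) therefore gives at least
$$\tfrac12(T^\epsilon/8)^{m(y_l)-l_*-1}$$
choices for $p_l$. Consequently,
$$\liminf_{T\to\infty}\frac{\log N}{TL^3}\ge\frac2\pi(1-2\epsilon)\sum_{l=3}^{l_*}\epsilon\big(\nu_+(y_l)^2-\nu_-(y_l)^2\big).$$
As $\epsilon\to0$, the right side tends to
$$\frac2\pi\int_0^{(1-d_B/b)/2}\Big[\frac{(1/2-y)^2}{d_B^2}-\frac{y^2}{(b-d_B)^2}\Big]dy=\frac1{12\pi}\Big(\frac1{d_B^2}-\frac1{b^2}\Big). \tag{11}$$

*Errors.* To test the identity $(p_l)$, Bob puts $e_l=p_l/\rho_l$ and computes
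$$S_l=\int_Je_l\,dY-\int_Je_l\,(\lambda_B+h_B*x_0)\,dt .$$
He accepts if $S_l\ge\rho_l-8T^\epsilon$ for every $l$.

Suppose that $(p'_l)$ was sent, and put $p'=\sum_lp'_l$. By Lemma 12(a), $S_l$ has mean $\langle e_l,p'\rangle+o(1)$. Its variance is at most $\Lambda$. If the identities agree, orthogonality gives $\langle e_l,p'\rangle=\rho_l$.

If they differ, let $l$ be the highest layer at which they differ, and put $\Delta=\|p_l-p_l'\|\ge8\rho_{l-1}$. The higher layers are orthogonal to $e_l$, and $\langle e_l,p_l'\rangle=\rho_l-\Delta^2/(2\rho_l)$. The sum $q'=\sum_{j<l}p'_j$ is orthogonal to $p_l'$ and has norm at most $2\rho_{l-1}$. Thus
$$|\langle e_l,q'\rangle|=\frac{|\langle p_l-p'_l,q'\rangle|}{\rho_l}\le\frac{2\Delta\rho_{l-1}}{\rho_l}\le\frac{\Delta^2}{4\rho_l}.$$
Since $l\ge3$, it follows that
$$\rho_l-\langle e_l,p'\rangle\ge\frac{\Delta^2}{4\rho_l}\ge\frac{16\rho_{l-1}^2}{\rho_l}\ge16T^\epsilon . \tag{12}$$
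By Chebyshev's inequality, both errors are $O(T^{-2\epsilon})$.

*Secrecy.* The number of layers is bounded, so (10) and (2) give $D_{\rm KL}(V_{x_i}\|V_{x_0})=O(T^{-2\epsilon})$ uniformly in $i$. Letting $b\uparrow d_E$ in (11) completes the direct part.

### B. Converse Part

We first count distinguishable waveforms. We then show that a secret code has many well-separated translates, all of which must fit within this count.

**Lemma 13.** *Fix $a,A,s>0$, and let $\mathcal F$ be the set of real functions supported in $[0,T]$ and bounded by $A$.*

(a) *A subset of $\mathcal F$ with mutual $\|\cdot\|_{(a)}$-distances at least $s$ has at most $\exp\big((1+o(1))TL^3/(12\pi a^2)\big)$ elements.*

(b) *There is a space of bounded, compactly supported real functions, of dimension $O(TL^2)$, that approximates every $f\in\mathcal F$ within $O(T^{-1/2})$ in $\|\cdot\|_{(a)}$.*

*Proof.* Fix $\eta\in(0,1/2)$, put $T'=(1+2\eta)T$, and take a real $w_0\in C_c^\infty(-\eta,1+\eta)$ equal to one on $[0,1]$. Fourier expansion on $[-\eta T,(1+\eta)T]$ gives $f=w\sum_kc_ke^{i\omega_kt}$ with $\sum|c_k|^2\le A^2$. By (6), the terms with $\nu(\omega_k)>L/a$ have total norm $O(T^{-1/2})$. The remaining coefficients with $k\ge0$ have $m=\Theta(TL^2)$ real coordinates. This proves (b).

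Partition the space of these coordinates into cubes of side $T^{-1/2}$. A cube that meets the ball of radius $A$ has an integer index vector of squared norm $O(m)$. There are $e^{O(m)}$ such vectors.

Divide each side belonging to the index $k$ into $\lceil T^{1/2}L^2e^{-a\nu(\omega_k)}\rceil$ equal parts. If $f$ and $f'$ fall in the same small box, then $|c_k-c_k'|^2e^{-2a\nu(\omega_k)}\le2T^{-2}L^{-4}$ for the retained $k$. By (6), $\|f-f'\|_{(a)}^2=O(L^{-2})$. For large $T$, each box therefore contains at most one element of the separated set.

The logarithm of the number of boxes is at most
$$2\sum_{k\ge0}\big(L/2-a\nu(\omega_k)\big)^++O(TL^2\log L).$$
The first term equals
$$\frac{T'}\pi\int_0^{L/(2a)}(L/2-a\nu)\,4\nu\,d\nu+O(L)=\frac{T'L^3}{12\pi a^2}+O(L).$$
Letting $\eta\to0$ proves (a). ∎

Let $x_1,\dots,x_N$ be a $\delta$-secret DI code. For $i\ne i'$ we have $\mathrm{TV}(W_{x_i},W_{x_{i'}})\ge1-\lambda_1-\lambda_2$. By (2),
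$$\|h_B*(x_i-x_{i'})\|\ge c,\qquad\|h_E*(x_i-x_{i'})\|\le C. \tag{13}$$

Fix $\eta>0$. Apply the construction of Section IV-A with $h_E$ in place of $h_B$, with $b$ large and $\epsilon$ small. Its rate and separation estimates do not involve a second receiver. By (11), (12) and Lemma 12(a), it gives functions $f_1,\dots,f_{N'}$, supported in $[0,T]$ and bounded by one, such that
$$\log N'\ge\Big(\frac1{12\pi d_E^2}-\eta\Big)TL^3,\qquad\|h_E*(f_j-f_{j'})\|\ge T^\epsilon\quad(j\ne j').$$

Consider the $NN'$ sums $x_i+f_j$. If two of them have different $j$, their images under $h_E$ are at least $T^\epsilon-C$ apart by (13). If they have the same $j$ and different $i$, their images under $h_B$ are at least $c$ apart.

By Lemma 10(a), the sums are therefore separated by a positive constant in $\|\cdot\|_{(a)}$, for any fixed $a<\min(d_B,d_E)$. Lemma 13(a), with $A=P_{\max}+1$, yields
$$\log N+\log N'\le(1+o(1))\frac{TL^3}{12\pi a^2}.$$
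Let $T\to\infty$, then $\eta\to0$ and $a\uparrow\min(d_B,d_E)$. This gives the upper bound in (1). ∎

## V. Proofs of Theorems 7 and 8 and Corollary 9

### A. Direct Parts

Fix $b\in(d_B,d_E)$ and $\kappa\in[0,1)$. Choose $y$ with
$$\kappa<2y<1-(1-\kappa)d_B/b .$$
For small $\epsilon$ we then have $0<\nu_-<\nu_+$ and $2y-\epsilon>\kappa$. Put $\rho=T^y$ and $m=m(y)$. Let $\Pi$ be the uniform distribution on the flat points of the sphere of radius $\rho$ in $E(y)$. It is symmetric under $p\mapsto-p$, and its density with respect to the uniform distribution on the sphere is at most two. We identify $p$ with the input $x_0+f_p$.

*A decodable list.* Draw $S=\lfloor\exp(T^{2y-\epsilon})\rfloor$ words independently from $\Pi$. A given pair has inner product above $\rho^2/4$ with probability at most $8e^{-m/32}$. Since $2y<1$, with probability $1-o(1)$ no pair does.

For each word $p$, Bob tests whether
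$$\int_Jp\,dY-\int_Jp\,(\lambda_B+h_B*x_0)\,dt\ge\rho^2/2. \tag{14}$$
If $p'$ is sent, the left side has mean $\langle p,p'\rangle+o(1)$. Flatness and Lemma 12(a) give $|p|\le1$ on $J$. By (5), each test errs with probability at most $2e^{-c\rho^2}$. Bob therefore decodes the word with maximal error at most $2Se^{-c\rho^2}=o(1)$.

*Secret transmission.* If $\kappa=0$, the list is already $o(1)$-covert by (10) and (2).

If $\kappa>0$, take $\epsilon<\kappa$ and split the list into groups of size $K=\lfloor\exp(T^{\kappa-\epsilon})\rfloor$, one for each message. By (4) and (10), the expected distance between a group's output law and $\Pi V$ is $o(1)$. Choose a decodable list for which the average of these distances is $o(1)$, and keep the better half of the groups. The resulting code is $o(1)$-secret, and $\log M=(1+o(1))T^{2y-\epsilon}$.

The exponent $2y-\epsilon$ can be made arbitrarily close to $1-(1-\kappa)\theta$. This proves the lower bound of Theorem 7 for $\kappa<1$. The case $\kappa=1$ follows by monotonicity.

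*Covert transmission.* Take $\kappa=1/2$ and define the bilinear form
$$\beta(p,p')=\int\frac{(h_E*f_p)(h_E*f_{p'})}{\lambda_E+h_E*x_0}.$$
By (10), $|\beta|\le CT^{1/2-2\epsilon}$ on the sphere. A uniform unit vector $e$ in dimension $m$ satisfies $\mathbb E\cosh(se_1)\le e^{s^2/(2m)}$. Using (3), the symmetry of $\Pi$ and its density bound, we obtain
$$\chi^2(\Pi V\|V_{x_0})=\mathbb E_{\Pi\otimes\Pi}[\cosh\beta-1]\le4\big(e^{CT^{1-4\epsilon}/m}-1\big)=o(1).$$
The preceding code is therefore $o(1)$-covert, and its exponent approaches $1-\theta/2$.

*Covert identification.* Keep $\kappa=1/2$. By (4), we can fix a decodable list whose uniform mixture has output law within $o(1)$ of $V_{x_0}$. Put $K=\lfloor S/T\rfloor$ and $N=\lfloor\exp(K/(2T^2))\rfloor$.

Give each of $N$ identities $K$ independent uniform samples from the list. Alice sends one of her identity's samples at random. Bob decodes the word and accepts if it belongs to the identity being tested.

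By Hoeffding's inequality, the fraction of one identity's samples that belong to another exceeds $2/T$ with probability at most $e^{-2K/T^2}$. A union bound shows that, with probability $1-o(1)$, all errors are $o(1)$. By (4), each identity has expected distance $o(1)$ from $V_{x_0}$. Discarding half of the identities gives an $o(1)$-covert code with $\log\log N=(1+o(1))T^{2y-\epsilon}$.

### B. Converse Parts

Fix $0<\theta'<\theta$. Lemma 10(a) and the null-free assumption imply $|\hat h_B|\le C|\hat h_E|^{\theta'}$. For a difference $f$ of admissible inputs, Plancherel's theorem and Hölder's inequality give
$$\|h_B*f\|^2\le C\|h_E*f\|^{2\theta'}\|f\|^{2(1-\theta')},\qquad\|f\|^2\le P_{\max}^2T .$$
Call $x$ *$R$-near* $x'$ if $\|h_E*(x-x')\|^2\le R$. In that case
$$\|h_B*(x-x')\|^2/\lambda_B\le B(R):=CR^{\theta'}T^{1-\theta'} .$$
By (3) and Cauchy–Schwarz, every event $\mathcal D$ then satisfies
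$$W_x(\mathcal D)^2\le e^{B(R)}\,W_{x'}(\mathcal D). \tag{15}$$

*Secret transmission.* Put $R=8\Lambda(\log K+L)$. Call an input *far* if it is not $R$-near any of the $K$ inputs of message 1.

The overlap $\int\min(dP,dP')$ of two finite measures is subadditive in each argument. By (2), the part of $Q_iV$ coming from far inputs thus has overlap at most $Ke^{-R/(8\Lambda)}=1/T$ with $Q_1V$. Secrecy forces the far inputs to have $Q_i$-probability at most $\delta+1/T$.

Each message $i$ therefore has an input $x$ that is not far and satisfies $W_x(\mathcal D_i)\ge1-\lambda-\delta-1/T\ge c$. At least $M/K$ of these inputs are $R$-near the same input $x'$ of message 1. Summing (15) over their disjoint decoding sets gives $c^2M/K\le e^{B(R)}$. Hence
$$\log M\le T^\kappa+C(T^\kappa+L)^{\theta'}T^{1-\theta'}+C .$$
Since $\kappa\le1-(1-\kappa)\theta$, letting $\theta'\uparrow\theta$ completes the proof of Theorem 7. ∎

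*A detector for Eve.* Now put $R=3\sqrt T L^2$. We claim that every distribution $Q$ on admissible inputs satisfies
$$Q\{x:\ x\text{ is not }R\text{-near }x_0\}\le\mathrm{TV}(QV,V_{x_0})+o(1), \tag{16}$$
uniformly in $Q$.

Take the space of Lemma 13(b) with $a<d_E$, convolve it with $h_E$, and restrict it to $[0,\infty)$. Let $\psi_1,\dots,\psi_k$ be an orthonormal basis of the result, and let $\Phi$ be the orthogonal projection onto it. Then $k=O(TL^2)$, and each $\psi_j$ is bounded and integrable. For $\varphi=h_E*(x-x_0)$ we have $\|\varphi-\Phi\varphi\|=o(1)$.

From her process $Z$, Eve computes
$$\Gamma=\sum_j\Big[\Big(\int\psi_j\,dZ-\int\psi_j(\lambda_E+h_E*x_0)\,dt\Big)^2-\int\psi_j^2\,dZ\Big].$$
Under $V_x$,
$$\Gamma=\|\Phi\varphi\|^2+2I_1(\Phi\varphi)+I_2\Big(\sum_j\psi_j\otimes\psi_j\Big),$$
where $I_1$ and $I_2$ are the compensated single and double Poisson integrals. They are centered and orthogonal, and the variance of $I_j$ is $j!$ times the squared $L^2$ norm of its symmetric kernel with respect to the intensity [23, Ch. 12]. Therefore
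$$\mathbb E\Gamma=\|\Phi\varphi\|^2,\qquad\operatorname{Var}\Gamma\le4\Lambda\|\Phi\varphi\|^2+2\Lambda^2k .$$
Since $k=o(R^2)$, Chebyshev's inequality shows that $\{\Gamma>R/3\}$ has probability $o(1)$ under $V_{x_0}$. It has probability $1-o(1)$ uniformly over all $x$ with $\|\varphi\|^2>R$. This proves (16).

*Covert transmission.* Apply (16) to $Q=M^{-1}\sum_iQ_i$. The probability that the input is $R$-near $x_0$ and is decoded correctly is at least $1-\lambda-\delta-o(1)$. By (15), it is at most
$$\frac1M\sum_i\big(e^{B(R)}W_{x_0}(\mathcal D_i)\big)^{1/2}\le\big(e^{B(R)}/M\big)^{1/2}.$$
Thus $\log M\le B(R)+C=T^{1-\theta'/2+o(1)}$. This argument only needs covertness on average over the messages.

*Covert identification.* Choose $\eta>0$ with $\lambda_1+\lambda_2+\delta+5\eta<1$. By (16), for large $T$ we can write
$$Q_i=(1-\delta-\eta)Q_i'+(\delta+\eta)Q_i'',$$
where $Q_i'$ is supported on inputs $R$-near $x_0$.

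By (4) for Bob, $Q_i'W$ is within $\eta$ of the average of $K=\lceil\eta^{-2}e^{B(R)}\rceil$ laws $W_x$. By (2) and Lemmas 10(a) and 13(a), the set of all laws $W_x$ has an $\eta$-net of size $\exp(O(TL^3))$. Each identity thus has a list of $K$ net points whose average is within $2\eta$ of $Q_i'W$.

Two identities with the same list would satisfy $\mathrm{TV}(Q_iW,Q_jW)\le\delta+5\eta<1-\lambda_1-\lambda_2$, which is impossible. Hence $\log N\le CKTL^3$, and $\log\log N\le T^{1-\theta'/2+o(1)}$. Letting $\theta'\uparrow\theta$ completes the proof of Theorem 8. ∎

### C. Proof of Corollary 9

For each $b>d_B$, the decodable list of Section V-A with $\kappa=0$ has growing size, vanishing error and $\max_p\|f_p\|_{(b)}\to0$. Its construction does not involve Eve. Use it with duration $\sqrt T$, and let $b=b_T\downarrow d_B$ slowly enough that these three properties persist. Keep $M\le T$ of its words, with $M\to\infty$, as colors.

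During the first $T-\sqrt T$ time units, Alice sends a uniform seed $s\in\{1,\dots,S\}$ with an ordinary transmission code. We can take $S\ge e^{R'T}$ for some $R'\in(R,C_B)$. She then sends the color $\tau_i(s)$ of her identity $i$. By Hoeffding's inequality and a union bound, there are $\lfloor\exp(S/(2M^2))\rfloor$ colorings $\tau_i$, any two of which agree on at most a fraction $2/M$ of the seeds. This gives $\log\log N\ge RT$ for large $T$.

Bob decodes the seed, subtracts its contribution to the mean in (14), and decodes the color. He accepts $i$ if the color equals $\tau_i(s)$. Both errors vanish.

Given the seed, the inputs of two identities differ by a translate of some $f_p-f_{p'}$. For any Eve with $d_E>d_B$, fix $b\in(d_B,d_E)$. For large $T$,
$$\|h_E*(f_p-f_{p'})\|\le C\|f_p-f_{p'}\|_{(b)}\le C\|f_p-f_{p'}\|_{(b_T)}\to0 .$$
Secrecy follows from (2) by averaging over the seed. ∎

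## VI. Proof of Proposition 2

It suffices to treat Bob. Let $\mathcal A$ be the m-sectorial operator associated with the form
$$\mathfrak a(u,\phi)=\int_\Omega(D\nabla u-u\mathbf v)\cdot\nabla\bar\phi+\mu u\bar\phi$$
on $H^1(\Omega)$ for no-flux walls, or on $H_0^1(\Omega)$ for absorbing walls. For large real $z$, the function $u=(z^2+\mathcal A)^{-1}g$ is nonnegative, and $G(z)=\int\mu_Bu$. Put $v_*=\sup|\mathbf v|$.

*Analytic extension.* If $\|\phi\|=1$ and $e=D\|\nabla\phi\|^2$, then $|\mathfrak a(\phi,\phi)-e|\le C(1+\sqrt e)$. For $\operatorname{Re}z>z_0$,
$$|z^2+e|=|z+i\sqrt e|\,|z-i\sqrt e|\ge z_0\max(z_0,\sqrt e).$$
If $z_0$ is large, $-z^2$ therefore has distance at least one from the numerical range of $\mathcal A$. At such points the resolvent of an m-sectorial operator exists and has norm at most one [25]. Hence $G$ extends to a bounded analytic function on $\operatorname{Re}z>z_0$.

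*Upper bound.* Let $\psi$ be the path distance in $\Omega$ from $\{g>0\}$, truncated at $r_B$. Then $|\nabla\psi|\le1$. For $\alpha>0$, put $q=e^{\alpha\psi}u$ and test the resolvent equation against $e^{2\alpha\psi}u$. This gives
$$\int gq\ge(z^2-D\alpha^2-v_*\alpha)\|q\|^2+D\|\nabla q\|^2-v_*\|q\|\|\nabla q\|\ge\Big[z^2-\Big(\sqrt D\alpha+\frac{v_*}{2\sqrt D}\Big)^2\Big]\|q\|^2 .$$
Choose $\sqrt D\alpha=z-1-v_*/(2\sqrt D)$. Then $\|q\|\le\|g\|$. Since $\psi=r_B$ on $\{\mu_B>0\}$, we get $G(z)\le Ce^{-zr_B/\sqrt D}$.

*Lower bound.* Fix $\epsilon>0$. Choose a polygonal path $\xi_0,\dots,\xi_k$ in $\Omega$ of length at most $r_B+\epsilon$, with $g(\xi_0)>0$ and $\mu_B(\xi_k)>0$. Subdivide it so that, with $\ell_j=|\xi_{j+1}-\xi_j|$, each closed ball $\bar{\mathsf B}(\xi_j,2\ell_j)$ lies in $\Omega$. Take $\eta>0$ so small that $2\eta\le\min\ell_j$ and $k\eta\le\epsilon$, and that $g$ and $\mu_B$ have positive lower bounds on $\mathsf B(\xi_0,2\eta)$ and $\mathsf B(\xi_k,\eta)$, respectively.

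Inside $\Omega$, we have $\mathcal Lu=g$ weakly, where
$$\mathcal L=z^2-D\Delta+\mathbf v\cdot\nabla+\operatorname{div}\mathbf v+\mu .$$
For large $z$ this operator is coercive, so the weak comparison principle holds. Let $\chi$ be a smooth cutoff supported in $\mathsf B(\xi_0,2\eta)$ and equal to one on $\mathsf B(\xi_0,\eta)$. Then $\mathcal L(cz^{-2}\chi)\le g$ for small $c$. Hence $u\ge cz^{-2}$ on $\mathsf B(\xi_0,\eta)$.

Suppose that $u\ge u_j$ on $\mathsf B(\xi_j,\eta)$. On the annulus $\eta<|\xi-\xi_j|<\ell_j+2\eta$, define
$$\phi(\xi)=e^{-\alpha|\xi-\xi_j|}-e^{-\alpha(\ell_j+2\eta)} .$$
It takes values in $[0,1]$, vanishes on the outer boundary, and satisfies
$$\mathcal L\phi\le e^{-\alpha|\xi-\xi_j|}\big(z^2+C-D\alpha^2+D\alpha(n-1)/\eta+v_*\alpha\big).$$
The right side is nonpositive for $\alpha=z/\sqrt D+C_\eta$ with $C_\eta$ large. Comparison gives $u\ge u_j\phi$ on the annulus. Thus $u\ge\frac12u_je^{-\alpha(\ell_j+\eta)}$ on $\mathsf B(\xi_{j+1},\eta)$ for large $z$.

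After $k$ steps we obtain $G(z)\ge cz^{-2}e^{-z(r_B+2\epsilon)/\sqrt D}$. Since $\epsilon$ is arbitrary, the depth is $r_B/\sqrt D$. ∎

## VII. Conclusions

In the memoryless Poisson model with positive dark currents, secure identification requires randomness. In the continuous-time diffusion model, a difference in distance suffices. The secure DI capacity depends only on the diffusion coefficient and on the shortest paths to the two receivers. When the eavesdropper is farther away and her response is null-free, the ratio of these path lengths also fixes the value of encoder randomness and the covert throughput exponent.

The results are asymptotic. Gains and noise levels disappear from the limits, but they will matter at moderate durations. We have assumed a time-invariant medium, a common clock and knowledge of Bob's impulse response. We have not treated zero background noise, or the converses of Theorems 7 and 8 for responses with spectral nulls.
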